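\documentclass{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}

\title[Duality characterizes perfectness]{Duality in mass transportation characterizes perfectness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Say that a probability measure $\mu$ has the duality property if Monge-Kantorovich duality holds for $\mu$, an arbitrary second marginal and an arbitrary bounded measurable cost. Perfect probabilities have this property, by a theorem of Ramachandran and R\"uschendorf. We prove a converse: a probability $\pi$ is perfect if and only if its countable power $\pi^\infty$ has the duality property. For every non-perfect $\pi$, duality fails between $\pi^\infty$ and a Borel probability on a separable metric space, with primal value 1 and dual value 0, for the indicator of a countable union of rectangles. The characterization remains true if $\pi^\infty$ is replaced by the law of any process with marginals $\pi$ and finite dimensional densities. Infinitely many coordinates are needed. There is a non-perfect $\pi$ all of whose finite powers have the duality property, and for each $n$ there is $\pi$ such that $\pi^k$ has the property exactly for $k\le n$. All results are theorems of ZFC.
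\end{abstract}

\maketitle

\section{Introduction}\label{intro}

In what follows, $(\X,\F,\mu)$ and $(\Y,\G,\nu)$ denote probability spaces, and $\X\times\Y$ carries the $\sigma$-field $\HH=\F\otimes\G$. We adopt the notation of \cite{RIGO}. Thus $\Gamma(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$ on $\HH$, the integral of $\phi$ with respect to a measure $Q$ is written $Q(\phi)$, and $L$ consists of the maps
\begin{gather*}
(f+g)(x,y)=f(x)+g(y),\qquad f\in L_1(\mu),\ g\in L_1(\nu),
\end{gather*}
where $f$ and $g$ are real valued and defined everywhere. The admissible costs form the class $M$ of those $\HH$-measurable functions which lie between two elements of $L$. Each $c\in M$ has two primal and two dual values,
\begin{gather*}
\alpha(c)=\inf_{P\in\Gamma(\mu,\nu)}P(c),\qquad\beta(c)=\sup\,\bigl\{\mu(f)+\nu(g):f+g\in L,\ f+g\le c\bigr\},
\\\alpha^*(c)=\sup_{P\in\Gamma(\mu,\nu)}P(c),\qquad\beta^*(c)=\inf\,\bigl\{\mu(f)+\nu(g):f+g\in L,\ f+g\ge c\bigr\}.
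\end{gather*}
Sets are identified with their indicators, so that $\alpha(H)$ means $\alpha(1_H)$. Duality holds for $c$ when
\begin{gather}\label{dual}
\alpha(c)=\beta(c)\quad\text{and}\quad\alpha^*(c)=\beta^*(c).
\end{gather}
We say that $\mu$ has the {\em duality property} if \eqref{dual} is true for every $(\Y,\G,\nu)$ and every $c\in M$. In the language of \cite{RR1996} and \cite{RR2000}, $(\X,\F,\mu)$ is then a duality space.

The first theorem of this type is due to Kantorovich \cite{KANT}. Kellerer \cite{KEL} obtained \eqref{dual} for all $c\in M$ on Polish spaces; see \cite{BESC} for more general costs. Ramachandran and R\"uschendorf \cite{RR1995} then removed topology altogether, by showing that every perfect probability has the duality property. This leaves the question of whether perfectness is really needed or is only a device of the proof. The converse direction is studied in \cite{RR1996} and \cite{RR2000}. There, perfectness is characterized by duality {\em together with} a further requirement, of stability under a change of the second $\sigma$-field. Whether \eqref{dual} alone imposes any restriction on the marginals is left open in \cite[page 355]{RR2000}.

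Rigo \cite{RIGO} returned to this problem and proved \eqref{dual} without perfectness for several classes of costs. He also isolated the simplest case not covered. If $U$ is a countable union of measurable rectangles, then $\alpha^*(U)=\beta^*(U)$ always, while the equality $\alpha(U)=\beta(U)$ is left undecided. With finitely additive couplings the difficulty disappears; see \cite{RIGO2}.

Our main result (Theorem \ref{main}) is that perfectness can be recovered from \eqref{dual} alone:

\vspace{0.2cm}

\begin{center}
{\em A probability $\pi$ is perfect if and only if $\pi^\infty$ has the duality property.}
\end{center}

\vspace{0.2cm}

\noindent Here $\pi^\infty$ is the law of an i.i.d. sequence with marginal $\pi$. Moreover, the case isolated in \cite{RIGO} is already decisive. For {\em every} non-perfect $\pi$, with $\mu=\pi^\infty$, there are a Borel probability $\nu$ on a separable metric space and a countable union of measurable rectangles $U$ such that
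\begin{gather*}
\alpha(U)=1\quad\text{and}\quad\beta(U)=0.
\end{gather*}
Hence, among hypotheses on one marginal which are preserved by countable products, perfectness is the weakest that yields duality. Independence plays no essential role. The result comes from a necessary condition, valid on any probability space (Theorem \ref{nec}). Roughly speaking, under the duality property, perfectness can fail only finitely many times along a sequence of random variables.

We also show that no finite number of coordinates would do (Theorem \ref{powers}). There is a non-perfect $\pi$ such that $\pi^k$ has the duality property for every finite $k$. Further, for each $n$ there is $\pi$ such that $\pi^k$ has the property if and only if $k\le n$.

The idea behind the main result is as follows. Suppose $\pi$ lives on a set $V\subset[0,1]$ of outer measure 1 and inner measure 0. Let $y$ be a sequence of pairs of numbers, each pair having exactly one entry in $V$. Call $x\in V^\infty$ compatible with $y$ if $x_n$ is an entry of the $n$-th pair for all $n$. The positions of the entries lying in $V$ form a binary sequence. It is not a measurable function of $y$, but it is a measurable function of a compatible pair $(x,y)$. Each prescribed binary sequence is consistent with the same law of $y$, and this fixes the dual value. On the other hand, the sequence can be made to vary so irregularly that no countably additive measure makes it measurable. No coupling then charges the compatible pairs.

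\section{Preliminaries}\label{prel}

We write $\B(S)$ for the Borel sets of a topological space $S$ and $\lambda$ for Lebesgue measure, on $[0,1]$ or on $\TT=\mathbb{R}/\mathbb{Z}$. If $H$ is a subset of a product, $H^y=\{x:(x,y)\in H\}$. Standard facts on Polish spaces are taken from \cite{KEC}.

Let $Q$ be a finite measure on $(\Omega,\mathcal{A})$, with outer and inner measures $Q^*$ and $Q_*$. The {\em trace} of $Q$ on $D\subset\Omega$ is the measure $E\cap D\mapsto Q^*(E\cap D)$, where $E\in\mathcal{A}$. The set $D$ is {\em thick} if it meets all sets of positive measure, and then the trace gives mass $Q(E)$ to $E\cap D$. We use three elementary facts.

\begin{itemize}

\item[(T1)] A countable product of thick sets is thick for the product probability. In fact, the inclusion map carries the product of the traces to the product probability.

\item[(T2)] Let $Q(d\omega,dv)=\kappa_\omega(dv)\,Q_1(d\omega)$, with $\kappa$ a subprobability kernel. Suppose the section of $D$ at $\omega$ is $\kappa_\omega$-thick for each $\omega$ in a set $D_1$. If $D_1$ is thick, so is $D$. If the $\kappa_\omega$ are probabilities, then $Q^*(D)\ge Q_1^*(D_1)$. In fact, if $E\supset D$ is measurable, the $\omega$ at which $E^c$ has a $\kappa_\omega$-null section form a measurable set containing $D_1$.

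\item[(T3)] If $\theta$ is a Borel map between Polish spaces and $Q$ a finite Borel measure on its domain, then $Q^*(\theta^{-1}D)=(Q\circ\theta^{-1})^*(D)$ for every $D$. In fact, if $E\supset\theta^{-1}D$ is Borel, then $\theta(E^c)$ is analytic, hence universally measurable. It is disjoint from $D$ and has measure at least $Q(E^c)$.

\end{itemize}

A probability $\pi$ on $(\Omega,\mathcal{A})$ is {\em perfect} if $\delta(\pi)=0$, where
\begin{gather*}
\delta(\pi)=\sup_\phi\,\Bigl\{1-(\pi\circ\phi^{-1})_*\bigl(\phi(\Omega)\bigr)\Bigr\}
\end{gather*}
and $\phi$ ranges over the real measurable functions on $\Omega$. Tight Borel probabilities on metric spaces are perfect. The following known results will be needed.

\begin{itemize}

\item[(K1)] If $\mu$ is perfect, then \eqref{dual} holds for all $\nu$ and all $c\in M$; see \cite{RR1995}.

\item[(K2)] A probability on a product $\sigma$-field is perfect if all its one dimensional marginals are perfect; see \cite{RN} or \cite[454A]{FRE}.

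\item[(K3)] For given $\mu$ and $\nu$, if $\alpha(H)=\beta(H)$ for all $H\in\HH$, then \eqref{dual} holds for all $c\in M$; see \cite[Lemma 2]{RIGO}.

\item[(K4)] For $H\in\HH$, the value $\beta^*(H)$ is the minimum of $\mu(A)+\nu(B)$ over $A\in\F$ and $B\in\G$ with $H\subset(A\times\Y)\cup(\X\times B)$; see \cite[Lemma 1]{HS} and \cite[Section 3.1]{RIGO}.

\end{itemize}

Observe that $\alpha(H^c)=1-\alpha^*(H)$ and $\beta(H^c)=1-\beta^*(H)$. A set is {\em marginally null} if it is contained in $(A\times\Y)\cup(\X\times B)$ with $\mu(A)=\nu(B)=0$. Such sets form a $\sigma$-ideal. A {\em subcoupling} is a measure $Q$ on $\HH$ with marginals $Q_1\le\mu$ and $Q_2\le\nu$. Adding a suitable multiple of $(\mu-Q_1)\times(\nu-Q_2)$ turns $Q$ into a coupling. Hence $Q(H)\le\alpha^*(H)$ for each $H\in\HH$.

We now prove three lemmas. The first shows that duality is equivalent to a positive answer to the null set problem of Arveson \cite{ARV}. Its proof passes through a dual constraint which holds almost surely under every coupling, as is done for martingale transport in \cite{BNT}.

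\begin{lemma}\label{arv}
For given $\mu$ and $\nu$, condition \eqref{dual} holds for all $c\in M$ if and only if every $H\in\HH$ with $\alpha^*(H)=0$ is marginally null.
\end{lemma}

\begin{proof}
The ``only if'' part follows from (K4). For the converse, by (K3), it is enough to prove $\beta^*(H)\le\alpha^*(H)$ for a fixed $H\in\HH$.

Let $\mathcal{Q}$ be the convex cone of finite measures concentrated on $H$ whose marginals are absolutely continuous with respect to $\mu$ and $\nu$. Let $\mathcal{K}$ be the set of $(f,g)\in L_\infty(\mu)\times L_\infty(\nu)$ with $0\le f,g\le 1$, which is convex and weak$^*$ compact. If $Q\in\mathcal{Q}$ has marginal densities $a$ and $b$, put
\begin{gather*}
J(f,g;Q)=\mu(f)+\nu(g)+Q(1-f-g)=Q(H)+\mu\bigl[(1-a)f\bigr]+\nu\bigl[(1-b)g\bigr].
\end{gather*}
The measure $Q'$ with density $1/\max(1,a,b)$ with respect to $Q$ is a subcoupling, and
\begin{gather*}
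\frac{1}{\max(1,a,b)}\ge 1-\Bigl(1-\frac{1}{\max(1,a)}\Bigr)-\Bigl(1-\frac{1}{\max(1,b)}\Bigr).
\end{gather*}
Integration with respect to $Q$ gives
\begin{gather*}
\alpha^*(H)\ge Q'(H)\ge Q(H)-\mu\bigl[(a-1)^+\bigr]-\nu\bigl[(b-1)^+\bigr]=\min_{(f,g)\in\mathcal{K}}J(f,g;Q).
\end{gather*}
Now $J$ is affine and weak$^*$ continuous in $(f,g)$, and it is affine and continuous in $Q$ for the total variation norm. By the minimax theorem \cite{SION}, there is $(f,g)\in\mathcal{K}$ such that $J(f,g;Q)\le\alpha^*(H)$ for all $Q\in\mathcal{Q}$. Fix versions of $f$ and $g$ with values in $[0,1]$.

The choice $Q=0$ gives $\mu(f)+\nu(g)\le\alpha^*(H)$. Let $N=H\cap\{f+g<1\}$ and $P\in\Gamma(\mu,\nu)$. Taking $Q=k\,P(\cdot\cap N)$ and letting $k\rightarrow\infty$, we get $P(N)=0$. Thus $N$ is marginally null. After setting $f=1$ and $g=1$ on suitable null sets, we have $f+g\ge 1_H$, so that $\beta^*(H)\le\alpha^*(H)$.
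\end{proof}

The second lemma supplies a function which cannot be made measurable. It is a form of an argument of Grzegorek \cite{GRZ}, and we include the short proof.

\begin{lemma}\label{grz}
Let $Z$ be an uncountable Polish space. There are a set $T\subset[0,1]$, a probability $\tau$ on $\B(T)$ and a map $\zeta:T\rightarrow Z$ with the following property. If $(\Omega,\mathcal{A},Q)$ is a finite measure space, $\theta:\Omega\rightarrow T$ and $\zeta\circ\theta$ are both measurable, and $Q\circ\theta^{-1}\ll\tau$, then $Q=0$.
\end{lemma}

\begin{proof}
Take $T\subset[0,1]$ of least cardinality with $\lambda^*(T)>0$, and let $\tau$ be the normalized trace of $\lambda$. Well order $T$ so that each segment $\{s:s\preceq t\}$ has smaller cardinality than $T$, and hence is $\lambda$-null. Let $G\subset Z\times[0,1]$ be a Borel set whose sections $G_z$ include all the $G_\delta$ subsets of $[0,1]$; see \cite[15.6 and 22.3]{KEC}. Choose $\zeta(t)$ so that $G_{\zeta(t)}$ is $\lambda$-null and contains $\{s:s\preceq t\}$.

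Given $Q$ and $\theta$, the set $\{(\omega,s):s\in G_{\zeta(\theta(\omega))}\}$ is measurable and $Q\times\lambda$-null. Since $\lambda^*(T)>0$, Fubini's theorem provides $s\in T$ such that $Q\{\omega:s\in G_{\zeta(\theta(\omega))}\}=0$. By absolute continuity, $Q\{\omega:\theta(\omega)\in G_{\zeta(s)}\}=0$ as well. These two sets cover $\Omega$, because $s\preceq\theta(\omega)$ or $\theta(\omega)\preceq s$.
\end{proof}

The third lemma is the source of all the duality gaps in this paper. Only $(\X,\F,\mu)$ is given, and the second space is constructed.

\begin{lemma}\label{hide}
Let $W$ and $Z$ be Polish spaces, with $Z$ uncountable, and let $m$ be a probability on $\B(W)$. Let $K\in\F\otimes\B(W)$ and let $h:K\rightarrow Z$ be measurable. For $z\in Z$ and $A\in\F$, set
\begin{gather*}
W(z,A)=\bigl\{w\in W:K^w\cap A\neq\emptyset\text{ and }h(x,w)=z\text{ for all }x\in K^w\bigr\}.
\end{gather*}
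Suppose that, for some $F\in\F$ with $\mu(F)>0$,
\begin{gather}\label{big}
m^*\bigl(W(z,A)\bigr)\ge\mu(A)\quad\text{for all }z\in Z\text{ and all measurable }A\subset F.
\end{gather}
Then there are a subspace $\Y$ of $[0,1]\times W$ and a probability $\nu$ on $\G=\B(\Y)$ such that the set $H=\{(x,t,w)\in\X\times\Y:(x,w)\in K\}$ satisfies
\begin{gather*}
\alpha^*(H)=0\quad\text{and}\quad\beta^*(H)\ge\mu(F).
\end{gather*}
\end{lemma}

\begin{proof}
With $T$, $\tau$ and $\zeta$ as in Lemma \ref{grz}, put
\begin{gather*}
Y_A=\bigl\{(t,w)\in T\times W:w\in W(\zeta(t),A)\bigr\}\quad\text{and}\quad\Y=Y_\X.
\end{gather*}
By \eqref{big} and Fubini's theorem, $(\tau\times m)^*(Y_A)\ge\mu(A)$ for every measurable $A\subset F$. In particular, $\Y$ has positive outer measure. Let $\nu$ be the normalized trace of $\tau\times m$ on $\Y$.

Suppose $H\subset(A\times\Y)\cup(\X\times B)$ with $A\in\F$ and $B\in\G$. If $(t,w)\in Y_{F\setminus A}$, there is $x\notin A$ such that $(x,t,w)\in H$, and so $(t,w)\in B$. Therefore $\nu(B)\ge\mu(F\setminus A)$, and (K4) gives $\beta^*(H)\ge\mu(F)$.

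Next, let $P\in\Gamma(\mu,\nu)$, let $Q$ be its restriction to $H$, and let $\theta(x,t,w)=t$. Then $Q\circ\theta^{-1}\ll\tau$. By the definition of $\Y$, we have $\zeta(t)=h(x,w)$ for all $(x,t,w)\in H$. Hence $\zeta\circ\theta$ is measurable on $H$, and Lemma \ref{grz} yields $P(H)=0$.
\end{proof}

\section{A converse to the duality theorem}

Infinite and finite sequences behave differently, and we treat them in turn.

\subsection{The case of infinitely many coordinates}

Let $S$ be a Polish space and $\phi_1,\phi_2,\ldots:\X\rightarrow S$ measurable maps. Write $\Phi=(\phi_1,\phi_2,\ldots)$ and $\phi_{<n}=(\phi_1,\ldots,\phi_{n-1})$, and use the latter notation for other sequences too. For $s\in S^{n-1}$, where $S^0$ is a singleton, let $p_n(s,\cdot)$ be a regular conditional distribution of $\phi_n$ given $\phi_{<n}=s$, and let
\begin{gather*}
R_n(s)=\bigl\{\phi_n(x):x\in\X,\ \phi_{<n}(x)=s\bigr\}
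\end{gather*}
be the set of values that $\phi_n$ can actually take after $s$.

\begin{theorem}\label{nec}
Let $C_1,C_2,\ldots\in\B(S)$ and $F=\limsup_n\{\phi_n\in C_n\}$. Assume that

\vspace{0.1cm}

\begin{itemize}
\item[(*)] for all $n\ge 1$ and $s\in S^{n-1}$, every Borel subset of $C_n\cap R_n(s)$ is $p_n(s,\cdot)$-null.
\end{itemize}

\vspace{0.1cm}

\noindent If $\mu$ has the duality property, then $\mu(F)=0$. More precisely, if $\mu(F)>0$, there are a separable metric space $\Y$, a probability $\nu$ on $\B(\Y)$ and a countable union of measurable rectangles $U$ such that
\begin{gather*}
\alpha(U)=1\quad\text{and}\quad\beta(U)\le 1-\mu(F).
\end{gather*}
If $\mu(F)=1$ and the $\phi_n$ are continuous for some topology on $\X$, then $U$ can be taken open.
\end{theorem}

\begin{proof}
Suppose $\mu(F)>0$. We shall apply Lemma \ref{hide} with $W=[0,1]^\infty$, $m=\lambda^\infty$ and $Z=\{0,1\}^\infty$.

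\vspace{0.1cm}

{\em Step 1. Definition of $K$ and $h$.} Let $q_n(s,\cdot)$ be $p_n(s,\cdot)$ conditioned on $C_n$ if $p_n(s,C_n)>0$, and let $q_n(s,\cdot)=p_n(s,\cdot)$ otherwise. For $a\in S$, let $r_n(s,a,\cdot)$ be $q_n(s,\cdot)$ if $a\in C_n$, and the point mass at $a$ if $a\notin C_n$. Consider the probability on $S^2$ given by
\begin{gather*}
\Lambda_n(s;da,db)=p_n(s,da)\,r_n(s,a,db).
\end{gather*}
It is the sum of a measure on the diagonal and of $p_n(s,C_n)\,q_n(s,\cdot)\times q_n(s,\cdot)$. Hence it is invariant under exchange of the two coordinates.

By \cite[Lemma 3.22]{KAL}, there are Borel maps $a_n,b_n:S^{n-1}\times[0,1]\rightarrow S$ such that $\bigl(a_n(s,\cdot),b_n(s,\cdot)\bigr)$ has law $\Lambda_n(s;\cdot)$ under $\lambda$, for each $s$. Redefining $b_n$ without changing these laws, we may assume that everywhere
\begin{gather}\label{equal}
a_n=b_n\quad\text{unless }a_n\in C_n\text{ and }b_n\in C_n.
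\end{gather}
Let $K_0$ be the set of $(x,w)\in\X\times W$ such that
\begin{gather*}
\phi_n(x)\in\bigl\{a_n(\phi_{<n}(x),w_n),\ b_n(\phi_{<n}(x),w_n)\bigr\}\quad\text{for all }n,
\end{gather*}
and let $K=K_0\cap(F\times W)$. For $(x,w)\in K$ and $k\ge 1$, let $n$ be the $k$-th index such that $\phi_n(x)\in C_n$. Put $h_k(x,w)=0$ if $\phi_n(x)=a_n(\phi_{<n}(x),w_n)$, and $h_k(x,w)=1$ otherwise. Then $h=(h_1,h_2,\ldots)$ is a measurable map from $K$ into $Z$.

\vspace{0.1cm}

{\em Step 2. Following a prescribed $z$.} Fix $z\in Z$. We define Borel maps $\sigma_n,\rho_n:W\rightarrow S$ by recursion; they are the chosen value and the rejected value at time $n$. Given $\sigma_{<n}$, let $k=1+\text{card}\{i<n:\sigma_i\in C_i\}$ and
\begin{gather*}
(\sigma_n,\rho_n)=(a_n,b_n)\ \text{ if }z_k=0,\qquad(\sigma_n,\rho_n)=(b_n,a_n)\ \text{ if }z_k=1,
\end{gather*}
where $a_n$ and $b_n$ are evaluated at $(\sigma_{<n},w_n)$.

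Both $k$ and $\sigma_{<n}$ depend only on $w_{<n}$. By the symmetry of $\Lambda_n$, the conditional law of $(\sigma_n,\rho_n)$ given $w_{<n}$ is therefore $\Lambda_n(\sigma_{<n};\cdot)$. It follows that, under $m$, the sequence $\sigma=(\sigma_n)$ has law $\gamma=\mu\circ\Phi^{-1}$. Moreover, conditionally on $\sigma=s$, the $\rho_n$ are independent with laws $r_n(s_{<n},s_n,\cdot)$.

For $s\in S^\infty$, define
\begin{gather*}
D_s=\bigl\{v\in S^\infty:v_n\notin R_n(s_{<n})\text{ for every }n\text{ such that }s_n\in C_n\bigr\}.
\end{gather*}
For $\gamma$-almost all $s$, we have $p_n(s_{<n},C_n)>0$ whenever $s_n\in C_n$. For such $s$ and $n$, condition (*) says that $S\setminus R_n(s_{<n})$ is thick for $q_n(s_{<n},\cdot)$. By (T1), $D_s$ is then thick for the conditional law of $\rho=(\rho_n)$ given $\sigma=s$.

Now fix a measurable $A\subset F$ and let
\begin{gather*}
W'=\bigl\{w\in W:\sigma(w)\in\Phi(A)\text{ and }\rho(w)\in D_{\sigma(w)}\bigr\}.
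\end{gather*}
Applying (T2) to the law of $(\sigma,\rho)$ and (T3) to the map $(\sigma,\rho)$, we obtain
\begin{gather*}
m^*(W')\ge\gamma^*\bigl(\Phi(A)\bigr)\ge\mu(A).
\end{gather*}

\vspace{0.1cm}

{\em Step 3. The inclusion $W'\subset W(z,A)$.} Let $w\in W'$ and write $\sigma=\sigma(w)$, $\rho=\rho(w)$. Some point of $A$ is mapped to $\sigma$ by $\Phi$, and this point belongs to $K^w$. Thus $K^w\cap A\neq\emptyset$.

Let $x$ be any point of $K^w$. We claim that $\Phi(x)=\sigma$. Indeed, if $\phi_{<n}(x)=\sigma_{<n}$, then
\begin{gather*}
\phi_n(x)\in\{\sigma_n,\rho_n\}\cap R_n(\sigma_{<n}).
\end{gather*}
If $\sigma_n\notin C_n$, then $\rho_n=\sigma_n$ by \eqref{equal}. If $\sigma_n\in C_n$, then $\rho_n\notin R_n(\sigma_{<n})$. In both cases $\phi_n(x)=\sigma_n$, and the claim follows by induction. In the second case we also have $\sigma_n\neq\rho_n$. Consequently, at the $k$-th index $n$ with $\sigma_n\in C_n$, the equality $\phi_n(x)=a_n(\sigma_{<n},w_n)$ holds if and only if $z_k=0$. This means $h(x,w)=z$.

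Condition \eqref{big} is thus proved. With $\Y$, $\nu$ and $H$ as in Lemma \ref{hide}, the set $U=H^c$ satisfies $\alpha(U)=1$ and $\beta(U)\le 1-\mu(F)$.

\vspace{0.1cm}

{\em Step 4. The form of $U$.} For $e\in\{0,1\}^n$, let $v_e(w)\in S^n$ be the sequence $s$ defined recursively by $s_i=a_i(s_{<i},w_i)$ if $e_i=0$ and $s_i=b_i(s_{<i},w_i)$ if $e_i=1$. Before applying Lemma \ref{hide}, refine the topology of $W$ to a Polish topology, with the same Borel sets, for which the countably many maps $v_e$ are continuous; see \cite[13.11]{KEC}. Then $K_0$ is the inverse image, under $(x,w)\mapsto(\Phi(x),w)$, of the closed set
\begin{gather*}
\bigcap_n\,\bigcup_{e\in\{0,1\}^n}\bigl\{(s,w)\in S^\infty\times W:(s_1,\ldots,s_n)=v_e(w)\bigr\}.
\end{gather*}
Hence $K_0^c$, $K^c$ and $U$ are countable unions of measurable rectangles. Finally, if $\mu(F)=1$, replacing $K$ by $K_0$ in the definition of $H$ changes $H$ only by a marginally null set. The resulting set is closed when $\Phi$ is continuous.
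\end{proof}

The use of complementary thick sets to obstruct countable additivity is classical; see \cite{MRN} and \cite{PAC}. In Theorem \ref{nec}, instead, each such pair stores one binary digit, and infinitely many digits are needed to produce a gap.

We can now prove the main result.

\begin{theorem}\label{main}
Let $(\Omega,\mathcal{A},\pi)$ be a probability space and $(\X,\F)=(\Omega^\infty,\mathcal{A}^\infty)$. Let $\mu=\pi^\infty$ or, more generally, let $\mu$ be any probability on $\F$ such that each coordinate has law $\pi$ and, for each $n$, the law of the first $n$ coordinates is absolutely continuous with respect to $\pi^n$. The following statements are equivalent.

\begin{itemize}

\item[(a)] $\pi$ is perfect;

\item[(b)] $\mu$ is perfect;

\item[(c)] $\mu$ has the duality property;

\item[(d)] $\alpha(U)=\beta(U)$ whenever $\nu$ is a Borel probability on a separable metric space and $U$ is a countable union of measurable rectangles.

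\end{itemize}

\noindent If $\pi$ is not perfect and $\mu$ is stationary and ergodic, in particular if $\mu=\pi^\infty$, then $\nu$ and $U$ as in {\em (d)} can be chosen with $\alpha(U)=1$ and $\beta(U)=0$.
\end{theorem}

\begin{proof}
The implications (a) $\Rightarrow$ (b) $\Rightarrow$ (c) are (K2) and (K1), and (c) $\Rightarrow$ (d) is obvious.

Suppose $\pi$ is not perfect. Take a measurable $\phi:\Omega\rightarrow\mathbb{R}$ whose law $\eta$ satisfies $\eta_*(\phi(\Omega))<1$. Let $C$ be the complement of a Borel subset of $\phi(\Omega)$ of maximal $\eta$-measure. Then $\eta(C)>0$, and all Borel subsets of $C\cap\phi(\Omega)$ are $\eta$-null.

Put $\phi_n(x)=\phi(x_n)$ and $C_n=C$. The law of $(\phi_1,\ldots,\phi_n)$ has a density with respect to $\eta^n$, so that $p_n$ can be chosen with $p_n(s,\cdot)\ll\eta$ for every $s$. Since $R_n(s)\subset\phi(\Omega)$, condition (*) holds. Also,
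\begin{gather*}
\mu(F)\ge\limsup_n\mu(\phi_n\in C)=\eta(C)>0.
\end{gather*}
By Theorem \ref{nec}, statement (d) fails. If $\mu$ is stationary and ergodic, then $\mu(F)=1$ because $F$ is shift invariant.
\end{proof}

For instance, Theorem \ref{main} applies to stationary Markov chains having a transition density with respect to the invariant law. On metric spaces, it shows that tightness is exactly what the classical theorem for lower semicontinuous costs requires.

\begin{corollary}\label{metric}
Let $\pi$ be a Borel probability on a separable metric space $\Omega$ and let $\mu=\pi^\infty$. Then $\pi$ is tight if and only if $\alpha(c)=\beta(c)$ for every Borel probability $\nu$ on a separable metric space $\Y$ and every bounded lower semicontinuous $c$ on $\Omega^\infty\times\Y$.
\end{corollary}

\begin{proof}
If $\pi$ is tight, apply Theorem \ref{main}. Otherwise, let $\phi$ be the inclusion of $\Omega$ in its completion $S$, and let $\eta=\pi\circ\phi^{-1}$. Since $\eta$ is inner regular with respect to compact sets, $\eta_*(\Omega)<1$. Argue as in the proof of Theorem \ref{main}. The $\phi_n$ are now continuous and $\mu(F)=1$. Hence $U$ can be taken open, and $c=1_U$ is lower semicontinuous.
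\end{proof}

For independent coordinates with different laws, there is a quantitative statement.

\begin{corollary}\label{sum}
If $\mu=\pi_1\times\pi_2\times\cdots$ has the duality property, then $\sum_n\delta(\pi_n)<\infty$.
\end{corollary}

\begin{proof}
For each $n$, choose a real function $\phi_n$ of the $n$-th coordinate and a Borel set $C_n$ as in the proof of Theorem \ref{main}, with $\mu(\phi_n\in C_n)\ge\delta(\pi_n)/2$. If $\delta(\pi_n)=0$, take $C_n=\emptyset$. Condition (*) holds, with $p_n(s,\cdot)$ the law of $\phi_n$. Hence $\mu(F)=0$, and the second Borel-Cantelli lemma gives the result.
\end{proof}

\subsection{The case of finitely many coordinates}

We now show that the results above are sharp. This requires a duality theorem for certain non-perfect spaces. It rests on the next lemma, by which a transport plan can be spread out unless the set carrying it prevents this.

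\begin{lemma}\label{diffuse}
Let $\X$ be a Polish space, $\F=\B(\X)$, and $u_1,\ldots,u_k:\X\rightarrow\TT$ Borel maps, where $k\ge 0$. Call a {\em slice} any set $\{(x,y):u_j(x)=\psi(y)\}$ with $1\le j\le k$ and $\psi:\Y\rightarrow\TT$ measurable. Suppose $H\in\HH$ cannot be covered by a marginally null set and countably many slices. Then there is a subprobability kernel $\kappa$ from $\Y$ to $\X$ such that

\begin{itemize}

\item[(i)] each $\kappa_y$ is concentrated on $H^y$, and $\kappa_y(dx)\,\nu(dy)$ is a nonzero subcoupling;

\item[(ii)] $\kappa_y\circ u_j^{-1}$ has no atoms, for all $j$ and $y$.

\end{itemize}
\end{lemma}

\begin{proof}
We can write $H=\{(x,y):(x,\chi(y))\in H'\}$, with $\chi:\Y\rightarrow\{0,1\}^\infty$ measurable and $H'$ Borel. The hypothesis passes to $H'$ and $\nu\circ\chi^{-1}$, and the conclusion passes back by composition with $\chi$. So we assume that $\Y$ is Polish and $\G=\B(\Y)$.

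For subprobability kernels $\kappa$ and $\kappa'$, define
\begin{gather*}
e(\kappa,\kappa')=\sum_{j=1}^k\int(\kappa_y\times\kappa'_y)\bigl\{(x,x'):u_j(x)=u_j(x')\bigr\}\,\nu(dy).
\end{gather*}
This form is symmetric and bilinear, and $0\le e\le k$. It is enough to find $\kappa$ satisfying (i) and $e(\kappa,\kappa)=0$. Then (ii) holds after setting $\kappa_y=0$ on a null set.

We first construct kernels $\kappa^\xi$, for $\xi<\omega_1$, satisfying (i) and
\begin{gather}\label{orth}
e(\kappa^\xi,\kappa^{\xi'})=0\quad\text{whenever }\xi'\neq\xi.
\end{gather}
Suppose $\kappa^{\xi'}$ is given for all $\xi'<\xi$. Each set $\{(y,a):\kappa^{\xi'}_y(u_j=a)>0\}$ is Borel and has a countable section at every $y$. By the Lusin-Novikov theorem \cite[18.10]{KEC}, it is covered by the graphs of countably many Borel maps $\psi:\Y\rightarrow\TT$. Remove from $H$ the corresponding slices, for all $j$ and all $\xi'<\xi$. What remains is not marginally null. By (K1) and (K4), it has positive measure under some coupling. Restricting this coupling to the remaining set and disintegrating with respect to $\nu$, we get $\kappa^\xi$.

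Next we introduce a topology on kernels. Give $H$ a Polish topology, finer than the original one and with the same Borel sets, for which the maps $(x,y)\mapsto u_j(x)$ are continuous; see \cite[13.1 and 13.11]{KEC}. Fix a complete compatible metric. The subprobabilities on $H$ form a complete separable metric space $\mathcal{M}$ under the bounded Lipschitz norm $\lVert\cdot\rVert$, which induces weak convergence; see \cite[Chapter 8]{BOG}. The Borel maps $\Y\rightarrow\mathcal{M}$, modulo null sets, form a complete separable metric space $\mathcal{L}$ under the distance $\int\lVert\kappa_y-\kappa'_y\rVert\,\nu(dy)$. A kernel satisfying (i) is viewed as an element of $\mathcal{L}$ by placing $\kappa_y$ on the closed set $H^y\times\{y\}$.

A convergent sequence in $\mathcal{L}$ has a subsequence converging weakly for almost every $y$. This has two consequences. First, for each $\epsilon>0$, the kernels satisfying (i) with total mass $\int\kappa_y(\X)\,\nu(dy)\ge\epsilon$ form a closed convex set. Indeed, the bound on the first marginal can be tested on bounded continuous nonnegative functions. Second, $\kappa\mapsto e(\kappa,\kappa)$ is upper semicontinuous. This follows from the portmanteau theorem and Fatou's lemma, since the sets in the definition of $e$ are closed in $H\times H$.

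Choose $\epsilon>0$ and an uncountable $I\subset\omega_1$ such that $\kappa^\xi$ has total mass at least $\epsilon$ for all $\xi\in I$. As $\mathcal{L}$ is separable, after deleting countably many indices we may assume the following: if $\xi\in I$, each neighborhood of $\kappa^\xi$ contains $\kappa^{\xi'}$ for uncountably many $\xi'\in I$. Let $\mathcal{C}$ be the closed convex hull of $\{\kappa^\xi:\xi\in I\}$. Every element of $\mathcal{C}$ has a version satisfying (i).

Given a finite convex combination $\sum_it_i\kappa^{\xi_i}$ and an integer $N$, replace each $\kappa^{\xi_i}$ by the average of $N$ kernels $\kappa^{\xi'}$, $\xi'\in I$, close to it, all the indices used being distinct. The resulting $\kappa$ is as close as we wish to the given combination, and by \eqref{orth}
\begin{gather*}
e(\kappa,\kappa)\le k\sum_iN\,(t_i/N)^2\le k/N.
\end{gather*}
Hence $\{\kappa\in\mathcal{C}:e(\kappa,\kappa)<1/l\}$ is open and dense in $\mathcal{C}$ for every $l\ge 1$. By Baire's theorem, $e(\kappa,\kappa)=0$ for some $\kappa\in\mathcal{C}$.
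\end{proof}

Call a set $V\subset\TT$ {\em $n$-rich} if $V^n$ is thick for every finite Borel measure on $\TT^n$ whose one dimensional marginals have no atoms. Taking products with $\lambda$, one sees that an $n$-rich set is $k$-rich for all $k\le n$. In particular, it is $\lambda$-thick.

\begin{theorem}\label{rich}
Let $V$ be $n$-rich. Let $m$ be a Borel probability on a Polish space $S$ and $u_1,\ldots,u_n:S\rightarrow\TT$ Borel maps. Suppose that
\begin{gather*}
\X=\bigl\{s\in S:u_j(s)\in V\text{ for all }j\bigr\}
\end{gather*}
is $m$-thick. Then the trace $\mu$ of $m$ on $\X$ has the duality property.
\end{theorem}

\begin{proof}
Fix $(\Y,\G,\nu)$ and a set $H\in\HH$ which is not marginally null. By Lemma \ref{arv}, we need only find a nonzero subcoupling concentrated on $H$. Write $H=E\cap(\X\times\Y)$ with $E\in\B(S)\otimes\G$.

Let $I\subset\{1,\ldots,n\}$ be maximal with the following property: there are measurable maps $\psi_i:\Y\rightarrow\TT$, $i\in I$, such that
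\begin{gather*}
H_1=H\cap\bigl\{(s,y):u_i(s)=\psi_i(y)\text{ for all }i\in I\bigr\}
\end{gather*}
is not marginally null. Such an $I$ exists, since the empty set has the property. Let $Y_0=\{y:\psi_i(y)\in V\text{ for all }i\in I\}$, take $B\in\G$ with $B\supset Y_0$ and $\nu(B)=\nu^*(Y_0)$, and define
\begin{gather*}
E_1=E\cap\bigl\{(s,y):y\in B\text{ and }u_i(s)=\psi_i(y)\text{ for all }i\in I\bigr\}.
\end{gather*}
Since $H_1\subset\X\times Y_0$, we have $E_1\cap(\X\times\Y)=H_1$.

By maximality of $I$, every slice relative to some $u_j$ with $j\notin I$ meets $H_1$ in a marginally null set. Hence $E_1$ cannot be covered by countably many such slices and a set which is marginally null for $m$ and $\nu$. Let $\kappa$ be the kernel given by Lemma \ref{diffuse}, applied to $(S,m)$, to $E_1$ and to the maps $u_j$ with $j\notin I$.

Let $y\in Y_0$. By (ii), richness and (T3), the set $\{s:u_j(s)\in V\text{ for all }j\notin I\}$ is $\kappa_y$-thick. Moreover, $\kappa_y$ is concentrated on $E_1^y$, where $u_i=\psi_i(y)\in V$ for all $i\in I$. Therefore $\X$ is $\kappa_y$-thick. The same is true for $y\notin B$, because then $\kappa_y=0$. Since $Y_0\cup B^c$ is $\nu$-thick, (T2) shows that $\X\times\Y$ is thick for $\kappa_y(ds)\,\nu(dy)$. The trace of this measure on $\X\times\Y$ is a nonzero subcoupling of $\mu$ and $\nu$ concentrated on $H$.
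\end{proof}

Rich sets are obtained by variants of Bernstein's construction.

\begin{theorem}\label{powers}
\
\begin{itemize}

\item[(j)] There is a non-perfect probability $\pi$ such that $\pi^k$ has the duality property for every finite $k$.

\item[(jj)] For each $n\ge 1$, there is a probability $\pi$ such that $\pi^k$ has the duality property if and only if $k\le n$.

\end{itemize}
In both cases, $\pi$ is the trace of $\lambda$ on a thick set $V\subset\TT$.
\end{theorem}

\begin{proof}
Let $\mathcal{D}_n$ be the family of compact sets $C\subset\TT^n$ which carry a nonzero finite measure with atomless marginals. It has cardinality $\mathfrak{c}=\text{card}(\mathbb{R})$. By inner regularity, $V$ is $n$-rich as soon as $V^n$ meets every $C\in\mathcal{D}_n$. In that case, by Theorem \ref{rich} with $S=\TT^k$, the power $\pi^k$ has the duality property for all $k\le n$.

We use the following remark. If $C\in\mathcal{D}_n$ and $G\subset\TT$ has cardinality less than $\mathfrak{c}$, then some point of $C$ has no coordinate in $G$. To see this, let $C'\subset C$ be the support of a measure as above. For each $j$, the closed set $\{(x,x'):x_j=x'_j\}$ is null for the square of that measure, hence nowhere dense in $C'\times C'$. By Mycielski's theorem \cite[19.1]{KEC}, $C'$ contains a Cantor set on which every coordinate is injective. Fewer than $\mathfrak{c}$ of its points have a coordinate in $G$.

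\vspace{0.1cm}

(j) Make a list of length $\mathfrak{c}$ with one entry for each $C\in\bigcup_n\mathcal{D}_n$ and one entry, of a second type, for each compact $C\subset\TT$ with $\lambda(C)>0$. At each stage, choose a point of $C$ none of whose coordinates has been used at an earlier stage. Put these coordinates in $V$ for entries of the first type, and leave the point out of $V$ for entries of the second type. Then $V$ is $n$-rich for all $n$ and $\lambda_*(V)=0$. The latter implies that $\pi$ is not perfect.

\vspace{0.1cm}

(jj) Let $\mathbf{d}=(d,\ldots,d)\in\TT^{n+1}$ for $d\in\TT$. Call a point $x=(x_0,\ldots,x_n)$ of $V^{n+1}$ {\em rigid} if $x+\mathbf{d}\notin V^{n+1}$ for every $d\neq 0$. We construct an $n$-rich $V$ whose rigid points form a $\lambda^{n+1}$-thick set.

For $D\subset\TT$, let $\langle D\rangle$ be the set of points having a positive integer multiple in the subgroup generated by $D$. It has cardinality less than $\mathfrak{c}$ if $D$ has, and $\TT/\langle D\rangle$ is a vector space over the rationals.

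Make a list of length $\mathfrak{c}$ with one entry for each $C\in\mathcal{D}_n$ and one entry, of a second type, for each compact $C\subset\TT^{n+1}$ with $\lambda^{n+1}(C)>0$. Let $V_\xi$ be the set of points put in $V$ before stage $\xi$, and let $G_\xi=\langle V_\xi\rangle$. At a stage of the first type, choose a point of $C$ with no coordinate in $G_\xi$, and put its coordinates in $V$. At a stage of the second type, choose $x\in C$ such that
\begin{gather*}
x_i\notin\bigl\langle V_\xi\cup\{x_0,\ldots,x_{i-1}\}\bigr\rangle\quad\text{for }i=0,\ldots,n,
\end{gather*}
and put its coordinates in $V$. Such an $x$ is found one coordinate at a time by Fubini's theorem, since Borel sets of positive measure have cardinality $\mathfrak{c}$. Note that $x_0,\ldots,x_n$ are linearly independent modulo $G_\xi$.

The resulting set $V$ is $n$-rich. We claim that a point $x$ chosen at a stage $\xi$ of the second type is rigid. Suppose $x'=x+\mathbf{d}\in V^{n+1}$. Then $x'_i-x'_j=x_i-x_j$, so the coordinates of $x'$ are distinct. Let $\xi'$ be the last stage at which one of them was put in $V$.

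\begin{itemize}

\item If $\xi'<\xi$, then $x_1-x_0\in G_\xi$, contrary to independence.

\item If $\xi'>\xi$, the coordinates of $x'$ are congruent modulo $G_{\xi'}$. One of them lies outside $G_{\xi'}$, so all of them do, and all were put in $V$ at stage $\xi'$. But a stage of the first type adds at most $n$ points, while a stage of the second type adds pairwise incongruent points. This is again impossible.

\item Hence $\xi'=\xi$, and $x'_0,x'_1\in V_\xi\cup\{x_0,\ldots,x_n\}$. By independence, the equality $x'_1-x'_0=x_1-x_0$ forces $x'_0=x_0$. Thus $d=0$.

\end{itemize}

So the set $R$ of rigid points is thick. Apply Lemma \ref{hide} with $\X=F=V^{n+1}$, $\mu=\pi^{n+1}$, $W=\TT^{n+1}$, $m=\lambda^{n+1}$, $Z=\TT$ and
\begin{gather*}
K=\bigl\{(x,w):x_0-w_0=\cdots=x_n-w_n\bigr\},\qquad h(x,w)=x_0-w_0.
\end{gather*}
If $x\in R$ and $w=x-\mathbf{z}$, then $K^w=\{x\}$ and $h(x,w)=z$. Hence $W(z,A)$ contains a translate of $A\cap R$, which has outer measure $\mu(A)$. Condition \eqref{big} holds, and $\pi^{n+1}$ does not have the duality property.

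It remains to treat higher powers. Let $H$ satisfy $\alpha^*(H)=0$ without being marginally null, for a pair $\mu$, $\nu$, and let $\mu'$ be any probability. Then $\{(x,x',y):(x,y)\in H\}$ has the same two properties for the pair $\mu\times\mu'$, $\nu$. The first is clear. The second holds because a $\mu\times\mu'$-null set has a $\mu$-null section at some $x'$. By Lemma \ref{arv}, $\pi^k$ fails the duality property for all $k>n$.
\end{proof}

The same sets show that Theorem \ref{nec} and Corollary \ref{sum} give the exact threshold.

\begin{example}\label{sharp}
Identify $\TT$ with $[0,1)$ and take $V$ as in the proof of (j). Given $\delta_n\in(0,1)$, let
\begin{gather*}
\Omega_n=V\cup[\delta_n,1)\quad\text{and}\quad\X=\Omega_1\times\Omega_2\times\cdots.
\end{gather*}
Let $\mu$ be a Borel probability on $\X$ whose finite dimensional laws are absolutely continuous with respect to Lebesgue measure. Then {\em $\mu$ has the duality property if and only if, almost surely, $x_n<\delta_n$ for only finitely many $n$}.

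Necessity is Theorem \ref{nec} with $C_n=[0,\delta_n)$, since $\lambda_*(V)=0$. For sufficiency, note that $\mu$ is the trace of its image $m$ on $[0,1)^\infty$, and that $\X$ is $m$-thick. For a finite set $J$, let $S_J$ be the Polish space of sequences such that $x_n<\delta_n$ exactly for $n\in J$. Then $\X_J=\X\cap S_J$ is the subset of $S_J$ where $x_n\in V$ for all $n\in J$. By Theorem \ref{rich}, or by (K1) if $J=\emptyset$, the conditional probability on $\X_J$ has the duality property whenever $\mu(\X_J)>0$. The countably many sets $\X_J$ cover almost all of $\X$. So, if $H$ is not marginally null, neither is $H\cap(\X_J\times\Y)$ for some $J$. Some coupling $P$ of $\mu(\cdot\mid\X_J)$ and $\nu$ charges this set, and $\mu(\X_J)\,P$ is a subcoupling of $\mu$ and $\nu$. Lemma \ref{arv} now applies.

In particular, let $\pi_n$ be the trace of $\lambda$ on $\Omega_n$. The inclusion map shows that $\delta(\pi_n)\ge\delta_n$. Equality holds, because every Borel image of $[\delta_n,1)$ is universally measurable. Thus $\pi_1\times\pi_2\times\cdots$ has the duality property if and only if $\sum_n\delta(\pi_n)<\infty$.
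\end{example}

We end with some consequences and remarks.

\vspace{0.2cm}

\begin{itemize}

\item The perfect probabilities form the largest class which is closed under countable products and whose members all have the duality property. In this sense the theorem of \cite{RR1995} cannot be improved. The class of all probabilities with the duality property is strictly larger, but it is not closed even under finite products.

\vspace{0.2cm}

\item By Lemma \ref{arv} and Theorem \ref{main}, $\pi$ is perfect if and only if Arveson's problem has a positive answer for $\pi^\infty$ and every $\nu$. In the setting of Corollary \ref{metric}, a non-tight $\pi$ yields a closed counterexample. For open sets the answer is positive, by \cite[Theorem 4]{RIGO}.

\vspace{0.2cm}

\item A single second marginal detects perfectness. Let $\nu_0$ be the product of all Borel probabilities on all subspaces of $[0,1]^\infty$. Every separable metric space is homeomorphic to such a subspace. Also, by the last paragraph of the proof of Theorem \ref{powers}, a failure of duality survives multiplication of a marginal by another probability. Hence an arbitrary $\pi$ is perfect if and only if \eqref{dual} holds for $\pi^\infty$, $\nu_0$ and all $c\in M$.

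\vspace{0.2cm}

\item Lemma \ref{grz} serves only to make $\Y$ a separable metric space. If this is not required, one can take $T=Z=\{0,1\}^\infty$ and $\zeta$ the identity. The $\sigma$-field on $T$ then consists of the meager and the comeager Borel sets, and $\tau$ is 0 on the former and 1 on the latter. The property in Lemma \ref{grz} holds because every finite Borel measure on $Z$ is concentrated on a meager set. In this way, a duality gap is obtained from any non-perfect $\pi$ without a well ordering.

\vspace{0.2cm}

\item Theorem \ref{main} and Example \ref{sharp} decide the duality property for the processes considered there. For an arbitrary probability, Theorem \ref{nec} is a necessary condition and Theorem \ref{rich} a sufficient one. We do not have an intrinsic condition which is both.

\end{itemize}

\end{document}
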